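\documentclass{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\IP}{\hat{\theta}_{\text{IP}}}
\newcommand{\dd}{\,\text{d}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defi}{Definition}

\begin{document}
\title{The Ideal Point is an Estimator only for Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ideal Point is an approximation to Strict Minimum Message Length (SMML) inference, introduced by Brand as the link between SMML and Maximum Likelihood. It is defined by assigning observations to parameters, so it need not return an estimate for every observation. We ask when it does. This is the same as asking when a Bayesian marginal is exactly a maximised penalised likelihood. For a smooth $d$-parameter family and $n\ge 2d+2$ independent observations, we show that if this happens under even one prior, then the family is exponential. In analytic problems that are not exponential, the estimate almost surely does not exist. The threshold, twice that of the Darmois-Koopman-Pitman theorem, is sharp. At these sample sizes, therefore, only exponential families give regular problems in Brand's sense, and only for them can Normalised Maximum Likelihood be a Bayesian marginal. When the observation has the same dimension as the parameter, existence under all priors is governed instead by a curvature inequality of Ma-Trudinger-Wang type.
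\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{point} estimator is normally specified by saying what it returns for each observation. Some estimators in the Minimum Message Length (MML) literature are specified the other way round. Each parameter value is given a set of observations, and the estimate for $x$ is any parameter whose set contains $x$. Such a rule is an estimator only if these sets cover the observation space.

The Ideal Group approximation \cite{Wallace2005} to Strict MML (SMML) is of this kind. Brand \cite{Brand2020} extracted from it the following simpler rule.

\begin{defi}
Consider an estimation problem with observation space $X$, parameter space $\Theta$, likelihoods $f(x|\theta)$ and prior $h(\theta)$. Let $r(x)=\int_\Theta f(x|\theta)h(\theta)\dd\theta$ be the marginal, and let
\[
R_\theta(x)\defeq\log\frac{r(x)}{f(x|\theta)}.
\]
The \emph{ideal points} of $\theta$ are the minimisers of $R_\theta$ over $X$. The \emph{Ideal Point (IP) estimate} for $x$ is the set
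\[
\IP(x)\defeq\Big\{\theta\in\Theta \,\Big|\, x\in\argmin_{x'\in X}R_\theta(x')\Big\}.
\]
IP is a \emph{true estimator} if $\IP(x)\ne\emptyset$ for every $x\in X$.
\end{defi}

The ideal point carries the main argument of \cite{Brand2020}. That paper defines a class of \emph{regular} problems, shows that IP is a true estimator on them, and relates it to SMML on one side and to Maximum Likelihood (ML) on the other. Its main example is the Neyman-Scott problem \cite{NeymanScott1948}, which becomes regular when the right prior is chosen. One would like to know for which other likelihoods a suitable prior exists.

In this paper, we ask when IP is a true estimator. The data are $n$ independent observations from a smooth family with $d$ parameters. The prior may be improper, and may be tailored to the family and to $n$.

Our main result, Theorem~\ref{T:main}, is that once $n\ge 2d+2$, no prior makes IP a true estimator unless the family is exponential, of order at most $d$. In an exponential family, IP is the posterior mean of the natural parameter (Theorem~\ref{T:mean}). Outside exponential families, an analytic marginal leaves almost every sample without an estimate (Theorem~\ref{T:null}). For example, four observations from the Cauchy location family almost surely have no IP estimate, under any proper prior.

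A count of dimensions, as in the Darmois-Koopman-Pitman theorem on sufficient statistics, would suggest the threshold $d+1$. That is enough if IP is required to work under \emph{all} priors (Theorem~\ref{T:all}). A single prior can do better. For every $n\le 2d+1$, we construct a non-exponential problem on which IP is a true estimator (Theorem~\ref{T:sharp}).

These results limit the class of regular problems. In particular, take the Neyman-Scott problem with at least two groups and four observations per group, and allow any smooth error distribution and any prior. The problem analysed in \cite{Brand2020} is then the only regular one (Corollary~\ref{C:NS}).

Our title refers to replicated, continuous observations. Without replication, IP can work under all priors on non-exponential families. Theorem~\ref{T:curv} characterises when it does, under the standard hypotheses of optimal transport theory.

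\section{Definitions}\label{S:definitions}

\subsection{Notation}

A single observation lies in a connected open set $Y\subseteq\R^m$. The parameter space is an open set $\Theta\subseteq\R^d$, not necessarily connected. A \emph{family} is a collection of positive probability densities $p(y|\theta)$ on $Y$ such that $\log p$ is twice continuously differentiable on $Y\times\Theta$. For a tuple $a=(a_1,\ldots,a_k)$ of any length, we write
\[
f(a|\theta)\defeq\prod_{i=1}^k p(a_i|\theta),\qquad \ell(a,\theta)\defeq\log f(a|\theta).
\]
A \emph{sample} is an element of $Y^n$.

Unless stated otherwise, a prior is a positive continuous function on $\Theta$, whose integral may be infinite. The observation space $X\subseteq Y^n$ is a set of samples on which $r$ is finite. Usually $X=Y^n$, but an improper prior can force some degenerate samples to be left out. We write $u\defeq\log r$, and use boldface for random variables.

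\subsection{Exponential families}

\begin{defi}
A family is \emph{exponential} if, for some $D\le d$,
\begin{equation}\label{Eq:exp}
\ell(y,\theta)=\eta(\theta)\cdot T(y)-\psi(\theta)+\beta(y),
\end{equation}
where $T:Y\to\R^D$, and the \emph{natural parameter} $\eta:\Theta\to\R^D$ is continuous. It is \emph{convex exponential} if, in addition, $\eta(\Theta)$ is convex.
\end{defi}

The bound $D\le d$ is part of the definition. Curved exponential families, which need more than $d$ statistics, count as non-exponential here.

\subsection{The Ideal Point and regular problems}

We will use the definition of IP in the following form: $\theta\in\IP(x)$ if and only if
\begin{equation}\label{Eq:support}
u(x')-u(x)\ge\ell(x',\theta)-\ell(x,\theta)\quad\text{for all }x'\in X.
\end{equation}

The existence of IP estimates has a direct meaning in terms of message lengths.

\begin{lemma}\label{L:penalty}
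IP is a true estimator if and only if there is a function $\lambda:\Theta\to(-\infty,\infty]$ such that, for every $x\in X$,
\begin{equation}\label{Eq:penalty}
-\log r(x)=\min_{\theta\in\Theta}\left[-\log f(x|\theta)+\lambda(\theta)\right].
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{Eq:penalty} says that $R_\theta(x)\ge-\lambda(\theta)$ always, and that each $x$ attains equality for some $\theta$. Such an $x$ is an ideal point of that $\theta$. Conversely, if IP is a true estimator, then $\lambda(\theta)=-\inf_X R_\theta$ has both properties.
\end{proof}

Following \cite{Brand2020}, a problem is \emph{observation-homogeneous} if $\min_\theta R_\theta(x)$ does not depend on $x$. This is \eqref{Eq:penalty} with a constant $\lambda$.

Regularity is defined in \cite{Brand2020} by four conditions, one of which is a transitive symmetry of the observations. All we need is that regular problems are observation-homogeneous \cite[Lemma~3]{Brand2020}. Passing to a sufficient statistic does not change $R_\theta$, so it makes no difference whether regularity is checked on the sample or on such a statistic.

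\section{Context, earlier work, and aims}\label{S:context}

\subsection{The place of the Ideal Point in MML}

SMML \cite{WallaceBoulton1975} chooses a whole code-book so as to minimise the expected length of a two-part message. Computing it is NP-hard in general \cite{FarrWallace2002}. Among the known results are a description of its cells for exponential families \cite{Dowty2013}, an asymptotic theory for smooth models \cite{MakalicSchmidt2026}, and a discrete counterexample to its consistency \cite{BrandHendrey2019}.

The ideal point is attractive because it can be found without a code-book. To our knowledge, the only earlier results on its existence are the sufficient conditions in \cite[Theorems~2 and~3]{Brand2020}, and no necessary condition has been given.

\subsection{When is integration the same as maximisation?}

The case of \eqref{Eq:penalty} with constant $\lambda$ has its own history. It says that $r$ is proportional to $\max_\theta f(x|\theta)$. When the latter is integrable, this means that Shtarkov's Normalised Maximum Likelihood (NML) \cite{Shtarkov1987} is a Bayesian marginal. A general $\lambda$ corresponds to NML with a luckiness function \cite{Grunwald2007}.

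Hedayati and Bartlett \cite{HedayatiBartlett2012} showed, for models with asymptotically normal ML estimates, that a prior matching NML at all sample sizes must be the Jeffreys prior. Bartlett et al.\ \cite{Bartlett2013} found all one-dimensional exponential families for which this happens, and Harremo\"es \cite{Harremoes2018} studied exponential families of higher dimension. Both of these works take the exponential form as given.

Barron, Roos and Watanabe \cite{BarronRoosWatanabe2014} let the prior depend on $n$. For models with a finite-valued sufficient statistic, they represented NML as a mixture with signed weights, and they raised the matter of which families admit positive weights. For non-exponential families, the Jeffreys mixture can miss NML even asymptotically, because the observed information differs from the Fisher information. Takeuchi and Barron \cite{TakeuchiBarron2013} recovered asymptotic minimax regret by mixing over an enlarged family.

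\subsection{Sources of the methods}

Our Lemma~\ref{L:rank} is the classical last step of the Darmois-Koopman-Pitman theorem \cite{Koopman1936,Pitman1936}. The new part is to reach its hypothesis, since nothing in the definition of IP makes it a sufficient statistic or even a continuous one.

Theorem~\ref{T:mean} rests on the convexity behind Tweedie's formula \cite{Efron2011}. For Gaussian noise, Gribonval \cite{Gribonval2011} showed that the posterior mean is a penalised likelihood estimate.

Our counterexamples use Gauss quadrature. Moment matching of this kind is standard in the theory of finite mixtures \cite{Lindsay1989}, where twice the number of components also appears as a critical sample size \cite{VandermeulenScott2019}.

In the language of optimal transport, \eqref{Eq:penalty} says that $u$ is $c$-convex for the cost $c=-\ell$. Theorem~\ref{T:all} is close in spirit to the special role of index costs in transport between unequal dimensions \cite{ChiapporiMcCannPass2017}. The calculation behind Theorem~\ref{T:curv} adapts one of Kim and McCann \cite{KimMcCann2012}.

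\subsection{Aims}

Our aim is to derive the exponential form from \eqref{Eq:penalty} alone, at a single finite sample size, with both the prior and the penalty unknown. Asymptotic expansions are not available in this setting, and the proofs use none. The results show how far the route from SMML to ML through the ideal point can reach. They make no claim about the behaviour of SMML itself on other problems.

\section{Ideal Point analysis}\label{S:analysis}

We first introduce two tools: a rank that detects exponential families, and a special type of sample on which that rank can be bounded.

\subsection{Score rank and doubled samples}

\begin{defi}
The \emph{score set} of $a\in Y^k$ is
\[
\Sigma(a)\defeq\{\nabla_a\ell(a,\theta)\mid\theta\in\Theta\}\subseteq\R^{mk}.
\]
The \emph{score rank}, $\rho(a)$, is the dimension of its affine hull.
\end{defi}

The derivative here is taken with respect to the data. Affine independence survives small perturbations, so the set of $a$ with $\rho(a)\ge d+1$ is open.

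\begin{lemma}\label{L:rank}
Let $k\ge d+1$. If $\rho(a)\le d$ for every $a\in Y^k$, then the family is exponential. Moreover, $\eta$ can be chosen so that, for some $a\in Y^k$, the set $\Sigma(a)$ is the image of $\eta(\Theta)$ under an injective affine map.
\end{lemma}

\begin{proof}
Fix $\theta_0\in\Theta$ and $y_0\in Y$. Let $V$ be the linear span of the functions
\begin{equation}\label{Eq:generators}
\theta\mapsto\partial_{y_j}\ell(y,\theta)-\partial_{y_j}\ell(y,\theta_0),\quad y\in Y,\ j\le m.
\end{equation}
Those with $y\in\{a_1,\ldots,a_k\}$ span a space of dimension $\rho(a)$. Any $d+1$ of the functions \eqref{Eq:generators} involve at most $k$ points $y$, so they are linearly dependent. Hence $D\defeq\dim V\le d$. Choose a basis $\eta_1,\ldots,\eta_D$ of $V$ from among them.

Integrating along a polygonal path from $y_0$ to $y$ shows that
\[
\theta\mapsto\ell(y,\theta)-\ell(y,\theta_0)-\ell(y_0,\theta)+\ell(y_0,\theta_0)
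\]
is a pointwise limit of elements of $V$. As $V$ is finite-dimensional, this function lies in $V$. Calling its coordinates $T(y)$ gives \eqref{Eq:exp}.

For the last claim, let $a$ include the points $y$ that define $\eta_1,\ldots,\eta_D$. Every coordinate of $\nabla_a\ell(a,\theta)-\nabla_a\ell(a,\theta_0)$ is a linear function of $\eta(\theta)$, and every $\eta_j(\theta)$ is one of these coordinates.
\end{proof}

\begin{defi}
Let $2k\le n$, and write samples as $(a,b,c)$, with $a,b\in Y^k$ and $c\in Y^{n-2k}$. A sample of the form $(a,a,c)$ is \emph{doubled}.

The problem is \emph{$k$-admissible} if $(a,a,c)\in X$ for almost every $(a,c)$, and $(a,b,c)\in X$ whenever $(a,a,c)$ and $(b,b,c)$ are in $X$.
\end{defi}

Admissibility always holds when $X=Y^n$. If $X$ consists of all samples with a finite marginal, its second requirement follows from the Cauchy-Schwarz inequality.

Fix $c$, and let $r(a,a,c)$ and $r(b,b,c)$ be finite. Define
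\begin{equation}\label{Eq:Delta}
\Delta_c(a,b)\defeq u(a,a,c)+u(b,b,c)-2u(a,b,c),
\end{equation}
and let
\[
F_a(\theta)\defeq f(a|\theta)\sqrt{\frac{f(c|\theta)h(\theta)}{r(a,a,c)}}
\]
be the square root of the posterior density given $(a,a,c)$. Then $F_a$ and $F_b$ are unit vectors in $L^2(\Theta)$, with inner product $e^{-\Delta_c(a,b)/2}$. Therefore
\begin{equation}\label{Eq:hellinger}
\Delta_c(a,b)\ge 2-2e^{-\Delta_c(a,b)/2}=\|F_a-F_b\|^2.
\end{equation}

This is why doubled samples are useful. Because $\ell$ is additive over observations,
\[
2R_\theta(a,b,c)=R_\theta(a,a,c)+R_\theta(b,b,c)-\Delta_c(a,b).
\]
If both doubled samples are ideal points of the same $\theta$, the mixed sample cannot improve on them, so $\Delta_c(a,b)=0$ and $F_a=F_b$. Thus, the IP estimate for $(a,a,c)$ determines the likelihood function of $a$ up to a constant factor. The next two lemmas make this quantitative, so that nothing need be assumed about the continuity of the estimate or the smoothness of the marginal.

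\begin{lemma}\label{L:separation}
Let $2k\le n$, and let $a_0\in Y^k$ satisfy $\rho(a_0)\ge d+1$. There are a closed ball $A\subset Y^k$ around $a_0$ and a $(d+1)$-dimensional subspace $\Lambda\subseteq\R^{mk}$ with the following property. For every $c\in Y^{n-2k}$ and every $K<\infty$, there is a $\kappa>0$ such that
\[
\Delta_c(a,b)\ge\kappa|a-b|^2
\]
whenever $a,b\in A$, $a-b\in\Lambda$, and $r(a,a,c),r(b,b,c)\le K$.
\end{lemma}

\begin{proof}
Choose $\theta_0,\ldots,\theta_{d+1}$ so that the vectors $g_i=\nabla_a\ell(a_0,\theta_i)$ are affinely independent. Let $\Lambda$ be the span of the $g_i-g_0$. For a non-zero $v\in\Lambda$, the numbers $g_i\cdot v$ are not all equal. By compactness, there is a $\gamma>0$ such that
\[
\max_i g_i\cdot v-\min_i g_i\cdot v\ge4\gamma|v|\quad\text{for all }v\in\Lambda.
\]
Choose $A$, and closed balls $U_i\subset\Theta$ around the $\theta_i$, so that $|\nabla_a\ell-g_i|\le\gamma$ on $A\times U_i$.

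Let $a$ and $b$ be as in the statement, and set $v=a-b$. For some number $z$ that does not depend on $\theta$,
\[
\log F_a(\theta)-\log F_b(\theta)=\ell(a,\theta)-\ell(b,\theta)-z.
\]
Whatever $z$ is, some $i$ satisfies $|g_i\cdot v-z|\ge2\gamma|v|$. On $U_i$, the difference $\ell(a,\theta)-\ell(b,\theta)$ is within $\gamma|v|$ of $g_i\cdot v$. Hence $|\log F_a-\log F_b|\ge\gamma|v|$ on $U_i$.

On all the $U_i$, both $F_a$ and $F_b$ are bounded below by some $\delta>0$ that depends on $c$ and $K$ but not on $a$ and $b$. It follows that $|F_a-F_b|\ge\delta\gamma|v|$ on $U_i$. By \eqref{Eq:hellinger}, we may take $\kappa=\delta^2\gamma^2\min_i\operatorname{vol}(U_i)$.
\end{proof}

\begin{lemma}\label{L:key}
If a problem is $k$-admissible and IP is a true estimator for it, then $\rho(a)\le d$ for every $a\in Y^k$.
\end{lemma}

\begin{proof}
Suppose that $\rho(a_0)\ge d+1$, and take $A$ and $\Lambda$ from Lemma~\ref{L:separation}. By admissibility and Fubini's theorem, there are a $c$ and a translate $\Lambda'$ of $\Lambda$ for which
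\[
E=\{a\in A\cap\Lambda'\mid(a,a,c)\in X\}
\]
has positive $(d+1)$-dimensional measure. For each $a\in E$, choose any $\theta_a\in\IP(a,a,c)$.

Cover $\Theta$ by countably many closed balls $U\subset\Theta$. For each such $U$ and each integer $K$, let $E_{U,K}$ be the set of $a\in E$ with $\theta_a\in U$ and $r(a,a,c)\le K$.

Let $a,b\in E_{U,K}$. Applying \eqref{Eq:support} twice, with $x'=(a,b,c)$, gives
\begin{align*}
u(a,a,c)-u(a,b,c)&\le\ell(a,\theta_a)-\ell(b,\theta_a),\\
u(b,b,c)-u(a,b,c)&\le\ell(b,\theta_b)-\ell(a,\theta_b).
\end{align*}
The sum of the right-hand sides is a mixed second difference of $\ell$. If $C$ bounds the norm of $\nabla_a\nabla_\theta\ell$ on the compact convex set $A\times U$, we obtain
\[
\kappa|a-b|^2\le\Delta_c(a,b)\le C|a-b|\,|\theta_a-\theta_b|.
\]
So $|a-b|\le(C/\kappa)|\theta_a-\theta_b|$, and $E_{U,K}$ is a Lipschitz image of a subset of $\R^d$. Its $(d+1)$-dimensional measure is therefore zero. Countably many such sets cover $E$, which is a contradiction.
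\end{proof}

\subsection{Relating IP to exponential families}

We begin with the positive direction. Here the prior may be any measure on $\Theta$. For an exponential family, write $S(x)=\sum_iT(x_i)$.

\begin{thm}\label{T:mean}
In an exponential family, let $x\in X$ be such that $\bar\eta=\E[\eta(\boldsymbol\theta)|x]$ exists. Then
\[
\IP(x)\supseteq\{\theta\in\Theta\mid\eta(\theta)=\bar\eta\},
\]
and this set is non-empty if the family is convex exponential. If $S(x)$ is an interior point of $S(X)$, then $\bar\eta$ exists and the two sets are equal.
\end{thm}

\begin{proof}
The ratio $f(x'|\theta)/f(x|\theta)$ is the exponential of an affine function of $\eta(\theta)$. If $\eta(\theta)=\bar\eta$, Jensen's inequality gives
\[
\frac{r(x')}{r(x)}=\E\left[\frac{f(x'|\boldsymbol\theta)}{f(x|\boldsymbol\theta)}\,\middle|\,x\right]\ge\frac{f(x'|\theta)}{f(x|\theta)},
\]
which is \eqref{Eq:support}. The mean of a distribution on a convex subset of $\R^D$ belongs to that subset, so in the convex case such a $\theta$ exists.

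For the last claim, let $\Gamma(s)$ be the logarithm of the prior integral of $e^{\eta\cdot s-n\psi}$. Then
\[
R_\theta(x')=\Gamma(S(x'))-\eta(\theta)\cdot S(x')+n\psi(\theta).
\]
If $S(x)$ is interior, $\Gamma$ is finite near it, and so is differentiable there, with gradient $\bar\eta$. A minimum of $R_\theta$ at $x$ forces $\eta(\theta)=\bar\eta$.
\end{proof}

The same value of $\eta$ minimises the posterior expectation of the reverse Kullback-Leibler divergence, when that is finite. On exponential families, then, IP agrees with the RKL estimator proposed separately in \cite{BrandRKL}.

Our main theorem is the converse.

\begin{thm}\label{T:main}
Let $n\ge2d+2$, and let the problem be $(d+1)$-admissible. If IP is a true estimator, then the family is exponential.

Equivalently, for a non-exponential family, no such prior and no penalty $\lambda$ satisfy \eqref{Eq:penalty}.
\end{thm}

\begin{proof}
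Apply Lemma~\ref{L:key} and then Lemma~\ref{L:rank}, both with $k=d+1$. The second form follows from Lemma~\ref{L:penalty}.
\end{proof}

Doubled samples have probability zero, so one might hope that IP still works on the samples that actually occur. When the marginal is analytic, it works on almost none of them.

\begin{thm}\label{T:null}
Let $n\ge2d+2$, and let the family be non-exponential. Suppose that $r$ is real-analytic on a connected open set $\Omega\subseteq X$ that contains $(a,a,c)$ for almost every $(a,c)\in Y^{d+1}\times Y^{n-2d-2}$. Then $\IP(x)=\emptyset$ for almost every $x\in\Omega$.
\end{thm}

\begin{proof}
Write $x=(a,b,c)$ with $a,b\in Y^{d+1}$, and let $H(x)=\nabla_a\nabla_bu(x)$. Since $u$ is symmetric in $a$ and $b$,
\begin{equation}\label{Eq:taylor}
\Delta_c(a,a+tv)=t^2\,v^{\mathsf T}H(a,a,c)v+o(t^2).
\end{equation}

By Lemma~\ref{L:rank}, the open set on which $\rho\ge d+1$ is non-empty. It therefore contains an $a_0$ with $(a_0,a_0,c)\in\Omega$ for some $c$. By Lemma~\ref{L:separation} and \eqref{Eq:taylor}, $H(a_0,a_0,c)$ is positive definite on $\Lambda$, so it has a non-zero minor of order $d+1$. This minor is analytic on $\Omega$. Hence it is non-zero on an open subset $\Omega'$ of full measure.

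If $x\in\Omega'$ and $\theta\in\IP(x)$, then
\[
G(x,\theta)\defeq\nabla_au(x)-\nabla_a\ell(a,\theta)=0.
\]
The derivative of $G$ with respect to $b$ is $H(x)$. The $d+1$ coordinates of $G$ selected by the minor thus form a submersion on $\Omega'\times\Theta$. Their common zero set is a $C^1$ manifold of dimension $mn+d-(d+1)=mn-1$. Its projection to $\Omega'\subseteq\R^{mn}$ has measure zero.
\end{proof}

Take, for instance, the Cauchy location family, which is not exponential. The function $1/(1+(y-\theta)^2)$ is holomorphic in the strip $|\operatorname{Im}y|<1/2$, and is bounded there uniformly in $\theta$. Every proper prior therefore has an analytic marginal on $\R^n$, and Theorem~\ref{T:null} applies for all $n\ge4$.

\subsection{Relating regularity to exponential families}

\begin{thm}\label{T:regular}
Let $n\ge2d+2$. Every $(d+1)$-admissible problem that is observation-homogeneous, and in particular every one that is regular, comes from an exponential family.
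\end{thm}

\begin{proof}
Such a problem satisfies \eqref{Eq:penalty} with a constant $\lambda$, so Theorem~\ref{T:main} applies.
\end{proof}

In the language of NML, the maximised likelihood of a non-exponential family is not a multiple of a marginal, even if the prior depends on $n$. Among the families and priors considered here, the restriction to exponential families in \cite{Bartlett2013,Harremoes2018} therefore loses nothing. Appendix~\ref{S:outside} shows that, for analytic families, mixing over distributions outside the family does not help either.

In the Neyman-Scott problem, $d$ is much larger than the number of replicates. Lemma~\ref{L:key} still applies, because each replicate is itself high-dimensional. Let $e^g$ be a probability density on $\R$ with $g\in C^2$, and let
\[
x_{ij}=\mu_i+\sigma\varepsilon_{ij},\qquad i\le N,\quad j\le J,
\]
where the errors $\varepsilon_{ij}$ are drawn independently from $e^g$. Let $s^2$ be the mean squared deviation of the $x_{ij}$ from their group averages. The observation space is $X=\{s>0\}$, and any prior whose marginal is finite there is allowed.

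\begin{cor}\label{C:NS}
Let $N\ge2$ and $J\ge4$. If IP is a true estimator for this problem, then the errors are Gaussian. If the problem is regular, then, in addition, $h(\sigma,\mu)\propto1/\sigma^{N+1}$.
\end{cor}

\begin{proof}
Here $Y=\R^N$, $n=J$ and $d=N+1$, and the problem is $2$-admissible. Let $a\in Y^2$ consist of the all-zeros vector and the all-ones vector. By Lemma~\ref{L:key}, $\rho(a)\le N+1<2N$. So there are coefficients $\alpha_{ij}$, not all zero, for which
\[
\sum_{i=1}^N\sum_{j\in\{0,1\}}\frac{\alpha_{ij}}{\sigma}\,g'\left(\frac{j-\mu_i}{\sigma}\right)
\]
does not depend on $(\sigma,\mu)$. Choose $i$ with $(\alpha_{i0},\alpha_{i1})\ne(0,0)$, and differentiate with respect to $\mu_i$. With $z=-\mu_i/\sigma$ and $\delta=1/\sigma$, we get
\[
\alpha_{i0}g''(z)+\alpha_{i1}g''(z+\delta)=0\quad\text{for all }z\in\R,\ \delta>0.
\]
As $e^g$ is integrable, $g''$ is not identically zero. Letting $\delta\to0$ gives $\alpha_{i1}=-\alpha_{i0}$. Hence $g''$ is constant, and the errors are Gaussian.

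Now let the problem be regular, so that IP is a true estimator. We may take the errors to be standard normal, by a linear change of parameters that preserves $1/\sigma^{N+1}$ up to a constant. Observation-homogeneity gives $r(x)\propto\max_\theta f(x|\theta)\propto s^{-NJ}$. The prior $1/\sigma^{N+1}$ has this marginal, because
\[
\int_0^\infty\sigma^{-NJ-1}e^{-NJs^2/(2\sigma^2)}\dd\sigma\propto s^{-NJ}.
\]
Finally, $r$ is the Laplace transform of the measure $e^{-J\psi}h\dd\theta$ in the natural parameter, evaluated at the sufficient statistic. This statistic ranges over an open set, so $r$ determines $h$.
\end{proof}

For Gaussian errors, the uniqueness of this prior is stated in \cite{Brand2020}.

\subsection{The threshold is sharp}

\begin{thm}\label{T:sharp}
Let $d\ge1$ and $n\le2d+1$. There are a non-exponential, real-analytic family with $d$ parameters and a proper prior, with a real-analytic marginal on $X=Y^n$, for which IP is a true estimator. If $n\le2d-1$, then $\Theta$ can be taken to be connected.
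\end{thm}

\begin{proof}
Let $Y=(0,1)$, and let $D\ge0$ satisfy $n\le2D+1$. Gauss quadrature provides distinct nodes $\tau_0,\ldots,\tau_D\in(0,1)$ and weights $w_j>0$ such that
\[
\int_0^1P(\tau)\dd\tau=\sum_{j=0}^Dw_jP(\tau_j)
\]
for every polynomial $P$ of degree at most $2D+1$. For $\eta\in\R^D$ and $\tau\in(0,1)$, define
\begin{align*}
T_j(y)&=\log\frac{1+\tau_jy}{1+\tau_0y},\qquad j=1,\ldots,D,\\
q(y|\eta,\tau)&=(1+\tau y)\,e^{\eta\cdot T(y)}.
\end{align*}
Let $Z(\eta,\tau)=\int_Yq\dd y$, let $p=q/Z$, and let $Q(x|\eta,\tau)=\prod_iq(x_i|\eta,\tau)$.

Let $e_1,\ldots,e_D$ be the unit vectors and $e_0=0$. Then $q(y|\eta,\tau_j)=q(y|\eta+e_j,\tau_0)$. Since $Q$ is a polynomial of degree $n$ in $\tau$,
\begin{equation}\label{Eq:quadrature}
\int_0^1Q(x|\eta,\tau)\dd\tau=\sum_{j=0}^Dw_j\,Q(x|\eta+e_j,\tau_0).
\end{equation}

If $n\le2d-1$, take $D=d-1$ and $\Theta=\R^D\times(0,1)$. Otherwise, take $D=d$, and let $\Theta$ be the union of
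\[
\{\tau=\tau_0\}\quad\text{and}\quad\{\eta_d=0,\ \tau\notin\{\tau_0,\ldots,\tau_d\}\}.
\]
Both pieces are $d$-dimensional, and we identify them with disjoint open subsets of $\R^d$. In either case, let the prior density, in the free coordinates among $(\eta,\tau)$, be proportional to $Z^ne^{-|\eta|^2}$. It is proper because $T$ is bounded.

By \eqref{Eq:quadrature},
\[
r(x)=\int_{\R^D}Q(x|\eta,\tau_0)\,\nu(\text{d}\eta)
\]
for a finite positive measure $\nu$ with Gaussian tails. In particular, $r$ is analytic. It is also a marginal of the subfamily $\{\tau=\tau_0\}$, which is convex exponential and lies in $\Theta$. Theorem~\ref{T:mean}, applied to this subfamily, shows that every $x$ is an ideal point of one of its members.

Lastly, the functions $\log(1+\tau y)$, for $\tau\in(0,1)$, are linearly independent, since their derivatives have distinct poles. The log-densities of the whole family therefore span an infinite-dimensional space, which rules out \eqref{Eq:exp}.
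\end{proof}

Theorems~\ref{T:main} and~\ref{T:null} thus fail at $n=2d+1$. If one also demands that the family be both analytic and connected, the true threshold lies between $2d$ and $2d+2$, and we have not determined it. Nor do we claim that $2d+2$ is optimal in Theorem~\ref{T:regular}.

\subsection{Relating IP to curvature}

The priors in Theorem~\ref{T:sharp} are carefully tuned. We now ask when no tuning is needed.

\begin{defi}
IP is \emph{universal} for a family at sample size $n$ if it is a true estimator on $X=Y^n$ whenever the prior is a compactly supported probability measure on $\Theta$.
\end{defi}

Under such a prior we may differentiate inside the integral. Any $\theta\in\IP(x)$ therefore satisfies
\begin{equation}\label{Eq:first}
\nabla_x\ell(x,\theta)=\nabla u(x)=\E[\nabla_x\ell(x,\boldsymbol\theta)|x].
\end{equation}
Also, for a fixed $x$, every compactly supported probability measure is the posterior of some such prior.

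\begin{thm}\label{T:all}
Let $n\ge d+1$. IP is universal if and only if the family is convex exponential.
\end{thm}

\begin{proof}
One direction is Theorem~\ref{T:mean}. For the other, \eqref{Eq:first}, applied to two-point posteriors, shows that every score set $\Sigma(x)$ is convex. It therefore has interior points in its affine hull. Since it is also a $C^1$ image of $\Theta$, we have $\rho(x)\le d$. By Lemma~\ref{L:rank}, with $k=n$, the family is exponential and $\eta(\Theta)$ is affinely equivalent to a score set, which is convex.
\end{proof}

When the data have no more dimensions than the parameter, the bound $\rho\le d$ says nothing, and a different condition takes over. Consider a single observation, $n=1$, with $m=d$. We impose the usual hypotheses from the regularity theory of optimal transport.

\begin{defi}
Such a family is \emph{twisted} if $\ell$ is $C^4$ and all the maps $\theta\mapsto\nabla_x\ell(x,\theta)$ and $x\mapsto\nabla_\theta\ell(x,\theta)$ are diffeomorphisms onto convex sets.

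Let $B$ be the matrix with entries $\partial^2\ell/\partial x_i\partial\theta_j$. Write $\partial_v$ for the derivative in $x$ along $v$, and $\partial_w$ for the derivative in $\theta$ along $w$. The \emph{cross-curvature} is
\[
\mathcal C(v,w)\defeq\partial_v^2\partial_w^2\ell-(\nabla_\theta\partial_v^2\ell)^{\mathsf T}B^{-1}\,\nabla_x\partial_w^2\ell.
\]
\end{defi}

\begin{thm}\label{T:curv}
IP is universal for a twisted family if and only if, at every $(x,\theta)$ and for all $v,w\in\R^d$,
\begin{equation}\label{Eq:curv}
\mathcal C(v,w)\ge-2\,(v^{\mathsf T}Bw)^2.
\end{equation}
\end{thm}

The proof is in Appendix~\ref{S:curv}.

Inequality~\eqref{Eq:curv} lies between two known conditions. The weak Ma-Trudinger-Wang condition \cite{MTW2005} asks that $\mathcal C(v,w)\ge0$ when $v^{\mathsf T}Bw=0$. By Loeper's work \cite{Loeper2009}, it governs the support properties of maxima of likelihoods. Non-negative cross-curvature, $\mathcal C\ge0$, plays the corresponding role for geometric means \cite{FigalliKimMcCann2011}. Inequality~\eqref{Eq:curv} is the condition for arithmetic means, which are the ones Bayesian inference uses.

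For $d=1$ and $B>0$, we have $\mathcal C(1,1)=B\,\partial_x\partial_\theta\log B$, so \eqref{Eq:curv} becomes
\[
\partial_x\partial_\theta\log B+2B\ge0.
\]
This is the differential form of total positivity of order three \cite{Karlin1968}. For the logistic location family, $B=\frac12\cosh^{-2}\frac{x-\theta}{2}$ and the left-hand side equals $3B$. So IP is universal for one logistic observation, although by Theorem~\ref{T:all} it is not universal for two.

Log-concavity of the errors is not enough. For the error density proportional to $e^{-z^2/2-z^4}$, we have $B=1+12(x-\theta)^2$, and the left-hand side equals $-22$ at $x=\theta$.

\appendices

\section{Mixtures outside the family}\label{S:outside}

Theorem~\ref{T:regular} concerns positive priors on the family itself. We show here that, for an analytic family with a non-degenerate ML estimate, no other mixing measure reproduces NML. This covers discrete priors, and also priors on enlarged families such as those of \cite{TakeuchiBarron2013}.

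\begin{thm}\label{T:outside}
Let $\Theta$ be connected, let $\ell$ be real-analytic, and let $d+1\le k\le n/2$. Suppose that, near some doubled sample $(a_0,a_0,c)$, the likelihood is maximised by a $C^1$ function $\hat\theta(a,b,c)$ whose derivative in $b$ has rank $d$.

If $M(x)=\sup_\theta f(x|\theta)$ is a density of $\int P^{\otimes n}\,\Pi(\text{d}P)$, for some positive measure $\Pi$ on the distributions over $Y$, then the family is exponential.
\end{thm}

\begin{proof}
Let $\phi$ and $\chi\ge0$ be continuous functions with compact supports near $a_0$ and $c$, respectively. (If $n=2k$, omit $\chi$.) The integral of $\phi(a)\phi(b)\chi(c')$ against $P^{\otimes n}$ is a square times a non-negative number. Its integral against $M$ is therefore non-negative. As $M$ is continuous near $(a_0,a_0,c)$, the kernel $M(a,b,c)$ is positive semi-definite for $a$ and $b$ in a neighbourhood $A$ of $a_0$.

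Define $\Delta_c$ by \eqref{Eq:Delta}, now with $u=\log M$. There are then unit vectors $F_a$ in a Hilbert space with inner products $e^{-\Delta_c(a,b)/2}$, and so \eqref{Eq:hellinger} holds.

Since $\nabla_\theta\ell(x,\hat\theta(x))=0$, we have $\nabla u(x)=\nabla_x\ell(x,\hat\theta(x))$. Hence $u$ is $C^2$. The matrix $H=\nabla_a\nabla_bu$ factors through the derivative of $\hat\theta$, so its rank is at most $d$.

Fix $a\in A$ and a vector $v$ in the kernel of $H(a,a,c)$. By \eqref{Eq:hellinger} and \eqref{Eq:taylor}, $\|F_{a+tv}-F_a\|=o(t)$. Taking the inner product with $F_b$ shows that $\Delta_c(a+tv,b)$ has derivative zero at $t=0$, for every $b\in A$. That is,
\[
2v\cdot\nabla_a\ell\big(a,\hat\theta(a,b,c)\big)=\frac{\text{d}}{\text{d}t}\Big|_{t=0}u(a+tv,a+tv,c).
\]
The right-hand side does not depend on $b$, while $\hat\theta(a,b,c)$ covers an open set as $b$ varies. By analyticity, $v\cdot\nabla_a\ell(a,\theta)$ is constant on all of $\Theta$.

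These vectors $v$ form a subspace of codimension at most $d$, so $\rho(a)\le d$ on $A$. This condition is the vanishing of a collection of determinants that are analytic in $a$. It therefore holds on all of $Y^k$, and Lemma~\ref{L:rank} completes the proof.
\end{proof}

\section{Proof of the curvature criterion}\label{S:curv}

\begin{proof}[Proof of Theorem~\ref{T:curv}]
Fix $x_0$, and use the score $z=\nabla_x\ell(x_0,\theta)$ as a coordinate on $\Theta$. It ranges over a convex open set. For each $x$, define
\[
\Phi_x(z)\defeq\frac{f(x|\theta(z))}{f(x_0|\theta(z))}.
\]
By \eqref{Eq:first}, the only candidate for an IP estimate at $x_0$ is $\theta(\bar z)$, where $\bar z=\E[\mathbf z|x_0]$. Since $r(x)/r(x_0)=\E[\Phi_x(\mathbf z)|x_0]$, this candidate satisfies \eqref{Eq:support} exactly when
\[
\E[\Phi_x(\mathbf z)|x_0]\ge\Phi_x(\bar z)\quad\text{for all }x.
\]
The posterior can be any compactly supported distribution. So IP is universal if and only if $\Phi_x$ is convex, for all $x_0$ and $x$.

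To test convexity, let $\theta_t$ be a curve along which $z$ is affine in $t$. Denote its position, velocity and acceleration at $t=0$ by $\theta$, $w$ and $w'$. Both $\theta$ and $w$ can be chosen freely. Let
\[
\zeta(x)=\nabla_\theta\ell(x,\theta)-\nabla_\theta\ell(x_0,\theta).
\]
The second derivative of $\Phi_x$ along the curve at $t=0$, divided by $\Phi_x$, is
\begin{align*}
\Psi(x)={}&\partial_w^2\ell(x,\theta)-\partial_w^2\ell(x_0,\theta)\\
&+\zeta(x)\cdot w'+(\zeta(x)\cdot w)^2.
\end{align*}
Thus, IP is universal if and only if $\Psi\ge0$ for all choices of $x_0$, $\theta$ and $w$.

Clearly $\Psi(x_0)=0$. Also,
\[
\nabla\Psi(x_0)=\nabla_x\partial_w^2\ell(x_0,\theta)+Bw'=0,
\]
because the middle expression is the second derivative of $z$ along $\theta_t$.

Now let $x_s$ be a curve starting at $x_0$ along which $\zeta$ is linear in $s$. Because the family is twisted, its initial velocity is arbitrary, and every $x$ lies on such a curve. Write $v=\dot x_s$. At the point $(x_s,\theta)$,
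\[
\frac{\text{d}\zeta}{\text{d}s}=B^{\mathsf T}v,\qquad B^{\mathsf T}\ddot x_s+\nabla_\theta\partial_v^2\ell=0.
\]
Consequently,
\begin{align*}
\frac{\text{d}^2}{\text{d}s^2}\Psi(x_s)&=\partial_v^2\partial_w^2\ell+\ddot x_s\cdot\nabla_x\partial_w^2\ell+2(v^{\mathsf T}Bw)^2\\
&=\mathcal C(v,w)+2(v^{\mathsf T}Bw)^2.
\end{align*}

If \eqref{Eq:curv} holds everywhere, then $\Psi(x_s)$ is convex in $s$, with value and slope zero at $s=0$. Hence $\Psi\ge0$. Conversely, if $\Psi\ge0$, then $\Psi(x_s)$ has a minimum at $s=0$. Its second derivative there is non-negative, which is \eqref{Eq:curv} at $(x_0,\theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Wallace2005}
C.~S. Wallace, \emph{Statistical and Inductive Inference by Minimum Message Length}. Springer, 2005.

\bibitem{Brand2020}
M.~Brand, ``MML is not consistent for Neyman-Scott,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1610.04336.

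\bibitem{NeymanScott1948}
J.~Neyman and E.~L. Scott, ``Consistent estimates based on partially consistent observations,'' \emph{Econometrica}, vol.~16, pp.~1--32, 1948.

\bibitem{WallaceBoulton1975}
C.~S. Wallace and D.~M. Boulton, ``An invariant Bayes method for point estimation,'' \emph{Classification Soc. Bull.}, vol.~3, pp.~11--34, 1975.

\bibitem{FarrWallace2002}
G.~E. Farr and C.~S. Wallace, ``The complexity of Strict Minimum Message Length inference,'' \emph{Comput. J.}, vol.~45, pp.~285--292, 2002.

\bibitem{Dowty2013}
J.~G. Dowty, ``SMML estimators for exponential families with continuous sufficient statistics,'' arXiv:1302.0581, 2013.

\bibitem{MakalicSchmidt2026}
E.~Makalic and D.~F. Schmidt, ``Information geometry and asymptotic theory for SMML estimators,'' arXiv:2604.05241, 2026.

\bibitem{BrandHendrey2019}
M.~Brand and T.~Hendrey, ``A taxonomy of estimator consistency on discrete estimation problems,'' arXiv:1909.05582, 2019.

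\bibitem{Shtarkov1987}
Yu.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{Grunwald2007}
P.~D. Gr\"unwald, \emph{The Minimum Description Length Principle}. MIT Press, 2007.

\bibitem{HedayatiBartlett2012}
F.~Hedayati and P.~L. Bartlett, ``The optimality of Jeffreys prior for online density estimation and the asymptotic normality of maximum likelihood estimators,'' in \emph{Proc. COLT}, 2012.

\bibitem{Bartlett2013}
P.~Bartlett, P.~Gr\"unwald, P.~Harremo\"es, F.~Hedayati, and W.~Kot{\l}owski, ``Horizon-independent optimal prediction with log-loss in exponential families,'' in \emph{Proc. COLT}, 2013. arXiv:1305.4324.

\bibitem{Harremoes2018}
P.~Harremo\"es, ``Statistical inference and exact saddle point approximations,'' arXiv:1805.02234, 2018.

\bibitem{BarronRoosWatanabe2014}
A.~Barron, T.~Roos, and K.~Watanabe, ``Bayesian properties of normalized maximum likelihood and its fast computation,'' arXiv:1401.7116, 2014.

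\bibitem{TakeuchiBarron2013}
J.~Takeuchi and A.~R. Barron, ``Asymptotically minimax regret by Bayes mixtures for non-exponential families,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013, pp.~204--208.

\bibitem{Koopman1936}
B.~O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol.~39, pp.~399--409, 1936.

\bibitem{Pitman1936}
E.~J.~G. Pitman, ``Sufficient statistics and intrinsic accuracy,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~32, pp.~567--579, 1936.

\bibitem{Efron2011}
B.~Efron, ``Tweedie's formula and selection bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~106, pp.~1602--1614, 2011.

\bibitem{Gribonval2011}
R.~Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol.~59, pp.~2405--2410, 2011.

\bibitem{Lindsay1989}
B.~G. Lindsay, ``Moment matrices: applications in mixtures,'' \emph{Ann. Statist.}, vol.~17, pp.~722--740, 1989.

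\bibitem{VandermeulenScott2019}
R.~A. Vandermeulen and C.~D. Scott, ``An operator theoretic approach to nonparametric mixture models,'' \emph{Ann. Statist.}, vol.~47, pp.~2704--2733, 2019.

\bibitem{ChiapporiMcCannPass2017}
P.-A. Chiappori, R.~J. McCann, and B.~Pass, ``Multi- to one-dimensional optimal transport,'' \emph{Comm. Pure Appl. Math.}, vol.~70, pp.~2405--2444, 2017.

\bibitem{KimMcCann2012}
Y.-H. Kim and R.~J. McCann, ``Towards the smoothness of optimal maps on Riemannian submersions and Riemannian products (of round spheres in particular),'' \emph{J. Reine Angew. Math.}, vol.~664, pp.~1--27, 2012.

\bibitem{BrandRKL}
M.~Brand, ``RKL: a general, invariant Bayes solution for Neyman-Scott,'' arXiv:1707.06366, 2017.

\bibitem{MTW2005}
X.-N. Ma, N.~S. Trudinger, and X.-J. Wang, ``Regularity of potential functions of the optimal transportation problem,'' \emph{Arch. Ration. Mech. Anal.}, vol.~177, pp.~151--183, 2005.

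\bibitem{Loeper2009}
G.~Loeper, ``On the regularity of solutions of optimal transportation problems,'' \emph{Acta Math.}, vol.~202, pp.~241--283, 2009.

\bibitem{FigalliKimMcCann2011}
A.~Figalli, Y.-H. Kim, and R.~J. McCann, ``When is multidimensional screening a convex program?'' \emph{J. Econom. Theory}, vol.~146, pp.~454--478, 2011.

\bibitem{Karlin1968}
S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford Univ. Press, 1968.

\end{thebibliography}

\end{document}
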